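# Placebo Bounds under Synthetic Parallel Trends

Claude

*Autonomous unpublished manuscript*

**Abstract.** Synthetic control studies routinely compare the treated unit's gap with the placebo gaps of the donors. Existing guarantees for this comparison rest on random assignment or exchangeability of units. I show that it follows instead from Synthetic Parallel Trends with convex weights, when each outcome is a latent trend plus an idiosyncratic shock. The bias of synthetic control is then a convex combination of zero and the placebo gaps, provided the placebos are refit on the selected donors without sign constraints. The number of factors, the shock variances and the pre-treatment fit are unrestricted. The bound is attained, convexity is necessary for it, and it fails for the placebos in common use. I characterize the sharp identified set by linear programs, and construct a finite-sample confidence interval from aggregate data alone that allows unknown unit-specific variances and more donors than periods.

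## 1. Introduction

The classic applications of synthetic control (SC) observe one aggregate series per region. Each series mixes a latent trend, on which treatment may be selected, with shocks specific to the region. Ferman and Pinto (2021) show that these shocks bias SC even with infinitely many pre-treatment periods, and even if some convex combination of donors reproduces the treated unit's latent trend exactly. Practitioners judge the size of the error from a placebo plot (Abadie, Diamond, and Hainmueller, 2010). The formal case for that plot assumes that the treated unit is interchangeable with the donors, which selection on latent trends calls into question.

Liu (2025) suggests a different starting point. Her *Synthetic Parallel Trends* (SPT) assumption, with convex weights, says only that the treated unit's trend is some convex combination of the donors' trends. She shows that convexity by itself bounds the treatment effect. Her bounds require the trends to be learnable from micro-level data, and they are empty when applied to series that contain aggregate shocks.

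In this paper, I show that convexity keeps its identifying power when such shocks are present, and that it justifies the placebo comparison. Write $g_1$ for the SC estimand, $\tau$ for the treatment effect, and $g_k$ for the placebo gap of donor $k$. Theorem 3.2 states that

$$g_1-\tau=\sum_{k\ge2}\omega_k\rho_k\,g_k,\qquad \rho_k\in[0,1],$$

where $\omega$ is the unknown SPT weight. The bias therefore lies between the smallest and the largest of $0,g_2,\dots,g_K$, however the treated unit was selected.

The reason is geometric. The SC rule predicts a selected donor's outcome without error from that donor's observed path, and with error $g_k$ from its synthetic path. As far as least squares can tell, the donor's latent path lies on the segment between the two. Convexity passes this on to the treated unit.

The bound cannot be improved using donor data alone, and in a factor model it holds for all shock variances and post-treatment factors if and only if convex SPT holds (Theorem 3.3). It requires one change to practice: placebos must be fit on the donors that SC selected, with weights that sum to one but may be negative. The usual placebo gaps can all be zero while the bias is arbitrarily large (Proposition 3.1). The same geometry gives the sharp identified set as a pair of linear programs (Theorem 3.1).

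The argument also has a finite-sample form. Theorem 4.1 shows that the placebo range, widened by a multiple of a standard error, covers $\tau$ for latent trends of any rank and magnitude and for unknown unit-specific variances. The critical value involves no multiple-testing correction. In low-rank panels with many donors, the length is within a factor $\sqrt{\log K}$ of that of an oracle who knows $\omega$ (Theorem 4.2).

### 1.1 Related Literature

Inference under SPT is studied by Liu (2025) and, with uniform guarantees, by Bai et al. (2026); see also Cox, Shi, and Shimizu (2025). These methods start from consistent estimates of the coefficients of Liu's linear system. Here those coefficients are latent.

Placebo inference has been justified through the assignment mechanism (Firpo and Possebom, 2018; Lei and Sudijono, 2024) and through exchangeable prediction errors (Liu and Xu, 2026). Hahn and Shi (2017) point out that the required symmetry can fail in factor models. The closest idea is that of Ferguson and Ross (2021), who *assume* that placebo errors bound the treated unit's error. Liu (2025) describes their approach as non-nested with SPT. Proposition 3.1 shows that SPT indeed does not imply their premise, while Theorem 3.2 shows that it implies the analogous bound for refit placebos.

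Other responses to imperfect fit remove the bias under conditions on the factor structure and on the dispersion of the weights (Arkhangelsky et al., 2021; Ferman, 2021), restrict the time-series behavior of the treated unit's residual (Chernozhukov, Wüthrich, and Zhu, 2021), or bound the bias with a user-chosen sensitivity parameter (Spruk, 2026).

Some of the tools are classical. Bounding coefficients by auxiliary regressions when variables are mismeasured goes back to Frisch (1934) and Koopmans (1937); see Klepper and Leamer (1984). Lemma 3.1 is a geometric form of the bound on unique variances by regression residual variances (Guttman, 1956). The passage between unit and time weights is studied by Shen et al. (2023), and averaging dependent pivots by convexity follows Meng (1994). To my knowledge, the placebo representation, its converse and its finite-sample version are new.

**Outline**: Section 2 sets out the model. Section 3 treats identification and Section 4 inference. Section 5 concludes. Proofs are in Appendix A and supporting lemmas in Appendix B.

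## 2. Setup and Notation

There are $K\ge3$ units, observed for $T_0$ periods before treatment and $T_1$ periods after. Unit 1 is treated, and the other $J=K-1$ units are donors. The untreated outcome of unit $k$ in period $t$ is a latent mean $\mu_t^k(0)$ plus a shock.

Let $x_k$ be unit $k$'s pre-treatment path, net of its own mean. Let $y_k$ be its post-treatment mean minus its pre-treatment mean. Separating latent means from shocks gives

$$x_k=\mu_k+\varepsilon_k,\qquad y_k=a_k+\eta_k+\tau\,\mathbf 1\{k=1\},\tag{1}$$

where $\tau$ is the average post-treatment effect. Only $(x_k,y_k)_{k\le K}$ is observed.

Section 3 works in the long-panel limit. There $\eta_k=0$, and paths are elements of an infinite-dimensional Hilbert space $\mathcal H$ whose inner product represents $\lim T_0^{-1}\sum_t u_tv_t$. Only differences between units enter the analysis, so common time effects are unrestricted. Section 4 returns to finite panels.

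**Example 1 (Linear Factor Models).** Suppose $\mu_k=F\gamma_k$ and $a_k=f'\gamma_k$. Here $\gamma_k$ is a vector of loadings, $F$ collects the pre-treatment factor paths, and $f$ is the post-treatment change in the factors. This is the model of Ferman and Pinto (2021). The number of factors may exceed $K$, and $f$ may be unrelated to $F$.

**Notation.** The simplex of donor weights is $\Delta$. I write $u^+=\max\{u,0\}$ and $u^-=\max\{-u,0\}$. For a set $S$ of units, $V(S)$ is the span of $\{x_j-x_l:j,l\in S\}$, and $r_k^S$ is $x_k$ minus its projection on the affine hull of $\{x_j:j\in S\setminus k\}$. When $S$ contains all $K$ units I write $r_k$.

## 3. Identification

The first assumption is convex SPT for the latent means.

**Assumption 1 (Convex SPT).** *For some $\omega\in\Delta$, $\mu_1=\sum_{k\ge2}\omega_k\mu_k$ and $a_1=\sum_{k\ge2}\omega_ka_k$.*

**Assumption 2 (Idiosyncratic Shocks).** *For every $k$ and all $j,l\ne k$,*
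$$\langle\varepsilon_k,x_j-x_l\rangle=0\qquad\text{and}\qquad\langle\varepsilon_k,\mu_k-x_j\rangle\ge0.$$

Thus a unit's shock is uncorrelated with differences between other units, and does not systematically offset its own latent trend. Variances and serial correlation are unrestricted. Assumption 2 is implied by the following more familiar condition.

**Assumption 3 (Classical Shocks).** *The $\varepsilon_k$ are mutually orthogonal, and orthogonal to every $\mu_j-\mu_l$.*

The key fact is that the part of a shock visible to least squares is a fraction of the unit's own regression residual.

**Lemma 3.1.** *Under Assumption 2, if $k\in S$ and $|S|\ge2$, the projection of $\varepsilon_k$ on $V(S)$ is $\rho\,r_k^S$ for some $\rho\in[0,1]$.*

### 3.1 The Identified Set as a Linear Program

**Theorem 3.1.** *Under Assumptions 1 and 2, the sharp identified set for $\tau$ is*

$$\mathcal E=\Big\{y_1-\sum_{k\ge2}\omega_ky_k:\ \omega\in\Delta,\ \rho\in[0,1]^K,\ \ x_1-\rho_1r_1=\sum_{k\ge2}\omega_k(x_k-\rho_kr_k)\Big\}.\tag{2}$$

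Substituting $m_k=\omega_k\rho_k\in[0,\omega_k]$ makes the constraint linear. Taking inner products with the $x_j-x_1$ reduces it to $K-1$ scalar equations. Hence $\mathcal E$ is empty or a compact interval whose endpoints solve linear programs.

Liu's identified set is the part of (2) with $\rho=0$, and the two coincide when every $r_k$ vanishes. Allowing for shocks replaces each unit's path by the segment that joins it to its fitted value.

### 3.2 Connection to Placebo Tests

Fix a set $S$ of donors and a penalty $\zeta\ge0$. For a path $b$, let $w^S(b)$ solve

$$Q_S(b)=\min_{w:\ \sum_{j\in S}w_j=1}\ \Big\|b-\sum_{j\in S}w_jx_j\Big\|^2+\zeta\|w\|^2,\tag{3}$$

and put $f_S(b)=\sum_{j\in S}w^S_j(b)\,y_j$. If $\zeta=0$, the paths in $S$ are assumed affinely independent. Define

$$g_k=y_k-f_{S\setminus k}(x_k),\qquad k=1,\dots,K,\tag{4}$$

with $g_k=0$ if $S=\{k\}$. Then $g_1$ is the estimand and $g_2,\dots,g_K$ are the *refit placebo gaps*. They are computed for all donors, including those outside $S$.

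A minimizer of the SC objective over $\Delta$ solves (3) with $S$ equal to its support, because no sign constraint binds there. So $g_1$ covers SC with an intercept, with or without a ridge penalty. Taking all donors and $\zeta\to\infty$ gives equally weighted difference-in-differences.

**Theorem 3.2 (Placebo Bounds).** *Under Assumptions 1 and 2, for every $S$ and $\zeta$ there are $\rho_k\in[0,1]$, not depending on post-treatment outcomes, such that $g_1-\tau=\sum_{k\ge2}\omega_k\rho_kg_k$. In particular,*

$$-\max_{k\ge2}g_k^-\ \le\ g_1-\tau\ \le\ \max_{k\ge2}g_k^+.\tag{5}$$

The next result shows that neither the conclusion nor the convexity assumption can be improved.

**Theorem 3.3.** *Let $S$ contain all donors and let $\zeta=0$.*

*(i) Fix any donor data with affinely independent paths. Every value allowed by (5) equals $g_1-\tau$ for some treated unit and some decomposition (1) satisfying Assumptions 1 and 3.*

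*(ii) In Example 1, fix $F$ and the loadings. Then (5) holds for every $f$ and all nonzero shocks satisfying Assumption 3 if and only if $\gamma_1$ lies in the convex hull of $\gamma_2,\dots,\gamma_K$.*

The usual placebo exercise reruns SC over the simplex for each donor. It carries no such guarantee.

**Proposition 3.1.** *For every $A>0$ there is a panel with twelve donors, satisfying Assumptions 1 and 3, in which the SPT weight is unique, the bias of SC is $A$, and every simplex-constrained placebo gap is zero. This holds whether or not the treated unit joins the placebo donor pools.*

### 3.3 Connection to Classical Errors in Variables

Under the stronger Assumption 3, both (2) and (5) remain valid, but (2) need not be sharp. Finding the sharp set is then Frisch's problem with sign constraints. Unless P = NP, it has no efficiently computable solution.

**Theorem 3.4.** *Take as input the rational numbers $\|x_j-x_k\|^2$ and $y_k$. For every $\epsilon>0$, it is NP-hard to approximate within a factor $K^{1-\epsilon}$ the diameter of the sharp identified set for $\tau$ under Assumptions 1 and 3.*

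This is the reason for stating Theorem 3.1 under Assumption 2.

## 4. Inference on the Treatment Effect

Now let $T_0$ and $T_1$ be finite. Through an orthonormal basis, demeaned paths are vectors in $\mathbb R^n$, $n=T_0-1$, with the Euclidean norm. The latent $(\mu_k,a_k)$ are nonrandom.

**Assumption 4 (Sampling).** *For a known $h>0$, $z_k\equiv(\varepsilon_k',\eta_k/\sqrt h)'=A_k\xi_k$. The entries of $\xi_1,\dots,\xi_K$ are independent with mean zero and variance one. The matrices $A_k$ are nonrandom and unknown, and*
$$\sigma_k^2I\preceq A_kA_k'\preceq\kappa^2\sigma_k^2I$$
*for unknown $\sigma_k>0$ and a known $\kappa\ge1$.*

Independent shocks with unit-specific variances satisfy this with $h=1/T_0+1/T_1$ and $\kappa=1$. With the same $h$, each unit may have its own unknown serial correlation, provided the covariance matrix of its shock series has condition number at most $\kappa^2$.

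Let $\bar x_S$ be the mean of the paths in $S$, and define

$$C_S=\sum_{j\in S}(x_j-\bar x_S)(x_j-\bar x_S)',\qquad M_S=\zeta(C_S+\zeta I)^{-1}.$$

For $\alpha\in(0,1)$ and independent chi variables $\chi_3$ and $\chi_\nu$, let $c_\alpha(\nu)$ be the solution $c$ of

$$\mathbb E\big(\chi_3+\tfrac12-c\,\chi_\nu/\sqrt\nu\big)^+=\alpha/2.\tag{6}$$

As $\nu\to\infty$, $c_{0.05}(\nu)$ tends to approximately $3.17$.

**Procedure 1.** *Fix $\zeta>0$ and a set $S$ of at least two donors.*

1. *For $k=1,\dots,K$, compute the gap $g_k$ in (4), the fit $Q_k=Q_{S\setminus k}(x_k)$, and the gradient $\varphi_k\in\mathbb R^n$ of the affine function $f_{S\setminus k}$.*
2. *Compute*
$$\nu=\lfloor\operatorname{tr}M_S\rfloor-3,\qquad L^2=h+\max_{k\in S}\Big(\|\varphi_k\|+\frac{|g_k|}{\sqrt{Q_k+\zeta}}\Big)^2.$$
3. *If $\nu<1$, report $\mathcal{CS}=\mathbb R$. Otherwise, for a critical value $c$, set $R_k=\kappa\,c\,L\sqrt{(Q_1+Q_k)/\nu}$ and report*
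$$\mathcal{CS}=\Big[\,g_1-\max_{k\ge2}(g_k^++R_k),\ \ g_1+\max_{k\ge2}(g_k^-+R_k)\,\Big].$$

Here $\nu$ counts residual degrees of freedom, and $\varphi_k$ contains the implied time weights. The quantity $L\sqrt{(Q_1+Q_k)/\nu}$ acts as a standard error for $g_1-g_k$.

**Theorem 4.1.** *Let Assumptions 1 and 4 hold, with any $K$ and $n$.*

*(i) If the $\xi_k$ are Gaussian and $c=c_\alpha(\nu)$, then $\mathbb P(\tau\in\mathcal{CS})\ge1-\alpha$.*

*(ii) If the entries of the $\xi_k$ have fourth moments at most $m_4$, where $m_4\ge3$, then for all constants $c>0$ and $\nu_0\ge1$,*
$$\mathbb P(\tau\notin\mathcal{CS},\ \nu\ge\nu_0)\le\Big(\frac{\sqrt3}{c}+\sqrt{\frac{m_4-1}{\nu_0}}\Big)^2.$$

The latent trends may be nonstationary and of full rank, and the post-treatment period may contain new factors. Part (ii) shows that normality can be dropped at the cost of larger constants.

**Remark 4.1 (Selected Donors).** In part (i), give each set $S$ the level $\alpha/\big(J\binom J{|S|}\big)$. By the union bound, all the intervals cover simultaneously with probability at least $1-\alpha$. The set $S$ may then be chosen from the data, for example as the support of the SC weights.

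### 4.1 Length in Low-Rank Panels

Coverage uses no factor structure. When such structure is present, the interval is short.

**Theorem 4.2.** *In Theorem 4.1(i), let $\kappa=1$, let $S$ contain all donors, and take $\zeta=\sigma^2(n+J)$ with $\sigma\ge\max_k\sigma_k$. Suppose that:*

*(a) the donors' $\mu_k$ lie in an affine subspace of dimension at most $n/2$;*

*(b) for some $(a_0,\varphi_*)$, $a_k=a_0+\varphi_*'\mu_k$ for every donor;*

*(c) each donor's $\mu_k$ is an affine combination of the other donors' latent paths, with weights of squared norm at most $\theta/J$.*

*Let $B=\theta(1+n/J)+\log K$ and suppose $B\le n$. For each $\delta>0$ there is a constant $C=C(\alpha,\delta)$ such that, if $n\ge C$, then with probability at least $1-\delta$,*
$$\operatorname{length}(\mathcal{CS})\le C\sigma\sqrt{B\,(h+\|\varphi_*\|^2)}.$$

Condition (b) is the point identification condition in Proposition 3.2 of Liu (2025). Suppose that $J\gtrsim T_0$, $\theta$ is bounded, $\|\varphi_*\|^2\lesssim1/T_0$ and $\sigma\asymp\sigma_1$. The length is then at most of order $\sigma\sqrt{(1/T_0+1/T_1)\log K}$. The oracle estimator $y_1-\sum_k\omega_ky_k$ has standard error of order $\sigma\sqrt{1/T_0+1/T_1}$.

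### 4.2 Confidence Sets Based on the Sharp Bounds

Procedure 1 is built on (5), which can be wider than $\mathcal E$. In long panels one can work with (2) directly. Let $n\ge2K$ and $\nu'=n-2K+1$. Let $\delta_n^2$ be $\kappa^2K/\nu'$ times the $1-\alpha/K$ quantile of the $F_{K,\nu'}$ distribution. Using sample residuals $r_k$, let $\mathcal{CS}^*$ collect all $t$ such that, for some $\omega\in\Delta$ and $\rho\in[0,1]^K$,

$$\Big\|x_1-\rho_1r_1-\sum_{k\ge2}\omega_k(x_k-\rho_kr_k)\Big\|^2+\frac1h\Big(y_1-t-\sum_{k\ge2}\omega_ky_k\Big)^2\le\delta_n^2\Big(\|r_1\|+\sum_{k\ge2}\omega_k\|r_k\|\Big)^2.\tag{7}$$

With $m_k=\omega_k\rho_k$, this is a second-order cone constraint.

**Proposition 4.1.** *Under Assumptions 1 and 4 with Gaussian shocks, $\mathbb P(\tau\in\mathcal{CS}^*)\ge1-\alpha$. Fix $K$ and $\kappa$, and let $n\to\infty$ and $h\to0$. If the $y_k$ and $\|x_j-x_k\|^2/n$ converge to those of a population with affinely independent paths, then every limit point of elements of $\mathcal{CS}^*$ lies in that population's $\mathcal E$.*

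## 5. Conclusion

With idiosyncratic shocks, convex SPT implies that placebo gaps bound the bias of synthetic control. The placebo comparison therefore remains informative when treatment is selected on latent trends, provided the placebos are refit as in (4). The same argument yields sharp bounds and finite-sample confidence intervals without micro-level data.

The results have limits. Any disturbance shared by several units counts as part of the latent trend and must satisfy SPT. The intervals need a bound $\kappa$ on serial dependence and are conservative. I have not established that their constants, or the factor $\sqrt{\log K}$, are optimal.

## References

Abadie, A., A. Diamond, and J. Hainmueller (2010): "Synthetic Control Methods for Comparative Case Studies," *Journal of the American Statistical Association*, 105.

Arkhangelsky, D., S. Athey, D. Hirshberg, G. Imbens, and S. Wager (2021): "Synthetic Difference-in-Differences," *American Economic Review*, 111.

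Bai, Y., K. Ponomarev, A. Santos, A. Shaikh, M. Tabord-Meehan, and A. Torgovitsky (2026): "Inference for Linear Systems with Unknown Coefficients," arXiv:2604.24904.

Chernozhukov, V., K. Wüthrich, and Y. Zhu (2021): "An Exact and Robust Conformal Inference Method for Counterfactual and Synthetic Controls," *Journal of the American Statistical Association*, 116.

Cox, G., X. Shi, and Y. Shimizu (2025): "Testing Inequalities Linear in Nuisance Parameters," arXiv:2510.27633.

Davidson, K., and S. Szarek (2001): "Local Operator Theory, Random Matrices and Banach Spaces," in *Handbook of the Geometry of Banach Spaces*, Vol. 1.

Ferguson, B., and B. Ross (2021): "Assessing the Sensitivity of Synthetic Control Treatment Effect Estimates to Misspecification Error," arXiv:2012.15367.

Ferman, B. (2021): "On the Properties of the Synthetic Control Estimator with Many Periods and Many Controls," *Journal of the American Statistical Association*, 116.

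Ferman, B., and C. Pinto (2021): "Synthetic Controls with Imperfect Pretreatment Fit," *Quantitative Economics*, 12.

Firpo, S., and V. Possebom (2018): "Synthetic Control Method: Inference, Sensitivity Analysis and Confidence Sets," *Journal of Causal Inference*, 6.

Frisch, R. (1934): *Statistical Confluence Analysis by Means of Complete Regression Systems*, Oslo.

Guttman, L. (1956): "'Best Possible' Systematic Estimates of Communalities," *Psychometrika*, 21.

Hahn, J., and R. Shi (2017): "Synthetic Control and Inference," *Econometrics*, 5.

Klepper, S., and E. Leamer (1984): "Consistent Sets of Estimates for Regressions with Errors in All Variables," *Econometrica*, 52.

Koopmans, T. (1937): *Linear Regression Analysis of Economic Time Series*, Haarlem.

Lei, L., and T. Sudijono (2024): "Inference for Synthetic Controls via Refined Placebo Tests," working paper.

Liu, Y. (2025): "Synthetic Parallel Trends," arXiv:2511.05870.

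Liu, Z., and Y. Xu (2026): "Unit-Level Conformal Inference for Panel Counterfactuals," arXiv:2611.19209.

Meng, X.-L. (1994): "Posterior Predictive p-Values," *Annals of Statistics*, 22.

Shen, D., P. Ding, J. Sekhon, and B. Yu (2023): "Same Root Different Leaves: Time Series and Cross-Sectional Methods in Panel Data," *Econometrica*, 91.

Spruk, R. (2026): "Synthetic Control under Out-of-Span Common Shocks: Diagnosis, Exposure Balance and Correction," arXiv:2610.05535.

Zuckerman, D. (2007): "Linear Degree Extractors and the Inapproximability of Max Clique and Chromatic Number," *Theory of Computing*, 3.

## Appendix A: Proofs of Main Results

**Proof of Lemma 3.1.** Write $r=r_k^S$. The space $V(S)$ is the orthogonal sum of $V(S\setminus k)$ and the span of $r$. Since $\varepsilon_k\perp V(S\setminus k)$, the projection has the form $\rho r$. If $r=0$, take $\rho=0$. Otherwise pick $j\in S\setminus k$. Then $x_k-r-x_j\in V(S\setminus k)$, so

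$$\rho\|r\|^2=\langle\varepsilon_k,r\rangle=\langle\varepsilon_k,x_k-x_j\rangle=\|\varepsilon_k\|^2+\langle\varepsilon_k,\mu_k-x_j\rangle\ge\|\varepsilon_k\|^2\ge\rho^2\|r\|^2.$$

Hence $\rho\in[0,1]$. ∎

**Proof of Theorem 3.1.** Assumption 1 gives $\tau=y_1-\sum\omega_ky_k$ and

$$x_1-\sum_{k\ge2}\omega_kx_k=\varepsilon_1-\sum_{k\ge2}\omega_k\varepsilon_k.\tag{8}$$

The left side lies in $V(\{1,\dots,K\})$. Projecting on this space and applying Lemma 3.1 gives the constraint in (2).

Conversely, let $(\omega,\rho)$ satisfy that constraint. Set $\varepsilon_k=\rho_kr_k$ and $\mu_k=x_k-\varepsilon_k$ for all $k$, $a_k=y_k$ for donors, and $a_1=\sum\omega_ky_k$. Then (1) and Assumption 1 hold with $\tau=y_1-\sum\omega_ky_k$. For $j,l\ne k$ we have $\langle r_k,x_j-x_l\rangle=0$ and $\langle r_k,x_k-x_j\rangle=\|r_k\|^2$. Thus $\langle\varepsilon_k,\mu_k-x_j\rangle=\rho_k(1-\rho_k)\|r_k\|^2\ge0$, and Assumption 2 holds. ∎

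**Proof of Theorem 3.2.** If $\zeta>0$, add to each donor's $x_k$ and $\varepsilon_k$ a vector of squared norm $\zeta$, these vectors being orthogonal to each other and to all paths and shocks. This preserves both assumptions, makes the donors affinely independent, and turns each problem in (4) into an unpenalized one with the same solution. So assume $\zeta=0$.

Then $w^S(b)$ gives the barycentric coordinates of the projection of $b$ on the affine hull of $\{x_j:j\in S\}$. Hence $f_S$ is affine and unchanged by shifts orthogonal to $V(S)$. For $k\notin S$, including $k=1$, Assumption 2 therefore gives $f_S(\mu_k)=f_S(x_k)$. By Assumption 1,

$$g_1-\tau=a_1-f_S(\mu_1)=\sum_{k\ge2}\omega_k\{y_k-f_S(\mu_k)\}.$$

For $k\notin S$ the term in braces is $g_k$, and if $S=\{k\}$ it is zero. Otherwise put $\hat x_k=x_k-r_k^S$. By Lemma 3.1 the projection of $\mu_k$ is $(1-\rho_k)x_k+\rho_k\hat x_k$ with $\rho_k\in[0,1]$. Since $f_S(x_k)=y_k$ and $f_S(\hat x_k)=y_k-g_k$, the term in braces is $\rho_kg_k$. ∎

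**Proof of Theorem 3.3.** (i) Each value allowed by (5) is $\rho g_k$ for some donor $k$ and $\rho\in[0,1]$. Let $r=r_k^S$, and let $v$ be orthogonal to all donor paths with $\|v\|^2=\rho(1-\rho)\|r\|^2$. Set $\varepsilon_k=\rho r+v$ and all other shocks to zero. Take $\mu_1=\mu_k$ and $a_1=a_k$.

For each donor $j\ne k$, $\langle\varepsilon_k,\mu_k-\mu_j\rangle=\rho\|r\|^2-\|\varepsilon_k\|^2=0$. So Assumption 3 holds, and Assumption 1 holds with all weight on $k$. By the preceding proof, $g_1-\tau=\rho g_k$.

(ii) Sufficiency is Theorem 3.2. For necessity, fix $f$ and let $j$ be a donor with the smallest $a_j$. Take $\|\varepsilon_j\|^2=t$ and $\|\varepsilon_k\|^2=t^2$ for the other donors, and let $t\to\infty$. Up to a constant, the objective for fitting unit $i$ is

$$\Big\|\mu_i-\sum_kw_k\mu_k\Big\|^2+\sum_kw_k^2\|\varepsilon_k\|^2.$$

For $i\ne j$, putting all weight on $j$ costs $t+O(1)$. The minimizer thus has $\sum_{k\ne j}w_k^2=O(1/t)$. Hence $g_1-\tau\to a_1-a_j$, and $g_i\to a_i-a_j$ for donors $i\ne j$.

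For $i=j$, comparison with equal weights gives $\|w\|^2\le1/(J-1)+O(t^{-2})$. So $w$ tends to equal weights and $\lim g_j\le0$.

Taking limits in (5) yields $f'\gamma_1\le\max_{k\ge2}f'\gamma_k$. As $f$ is arbitrary, the separating hyperplane theorem completes the proof. ∎

**Proof of Proposition 3.1.** Split the donors into groups $I_1$ and $I_2$ of six. Let the vectors $v_k$ in each group be the vertices of a regular hexagon of radius one centered at zero, with the two hexagons in orthogonal planes. Set $\mu_k=v_k+u_k$. All $u_k$ and all shocks have squared norm $1/8$ and are orthogonal to each other and to the planes. Let $\omega$ be uniform on $I_1$, let $a_k=4A\cdot\mathbf 1\{k\in I_1\}$, and define $(\mu_1,a_1)$ by Assumption 1. The donors' $\mu_k$ are linearly independent, so $\omega$ is unique.

Up to a constant, the SC objective is $\|\sum w_kv_k\|^2+\frac18\|w-\omega\|^2+\frac18\|w\|^2$. Among weights summing to one, the sum of the last two terms is minimized by $w_k=\omega_k/2+1/24$. These weights are positive and make the first term zero. They put mass $3/4$ on $I_1$, so the bias is $A$.

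For donor $k$, consider weight $1/2$ on each of its two neighbors in the hexagon, and let $e$ be the residual path. Its component in the planes is $v_k/2$. Half the derivative of the objective with respect to $w_j$ is $-\langle e,x_j\rangle$. This equals $-\frac14+\frac18<0$ at both neighbors. It is positive at the other vertices of the same hexagon, and zero on the other hexagon and at the treated unit.

These weights thus satisfy the Karush–Kuhn–Tucker conditions, and they are the unique solution by strict convexity. Both neighbors have the same outcome as $k$, so the gap is zero. ∎

**Proof of Theorem 3.4.** Zuckerman (2007) shows that for every $\epsilon>0$ it is NP-hard to approximate the clique number, and hence the independence number, of an $N$-vertex graph within $N^{1-\epsilon}$. Given a graph with adjacency matrix $G$ and independence number $\iota$, I build in polynomial time an instance with $K=3N+1$ and diameter $\iota/N$.

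*Construction.* Give vertex $i$ three donors $i^+,i^-,i^0$. For $z\in\mathbb R^{3N}$ put $d_i=z_{i^+}-z_{i^-}$, and define the symmetric matrix $P$ by

$$z'Pz=\sum_i\{(z_{i^+}-z_{i^0})^2+(z_{i^-}-z_{i^0})^2\}+\sum_{i<j}(z_{i^0}-z_{j^0})^2+\frac{d'Gd}{4N}.$$

The first sum is at least $\|d\|^2/2$, and the last term is at most $\|d\|^2/4$ in absolute value. So $P$ is positive semidefinite and its kernel consists of the constant vectors.

Let the donor paths have Gram matrix $P^\dagger$, the Moore–Penrose inverse. They are affinely independent. The vectors $p_k=\sum_jP_{kj}x_j$ lie in $V=V(\{2,\dots,K\})$ and satisfy

$$\langle p_k,x_j-x_l\rangle=\delta_{kj}-\delta_{kl},\qquad\langle p_j,p_k\rangle=P_{jk}.$$

Let $w$ put mass $1/N$ on each $i^0$, and set $x_1=\sum w_kx_k$. Set $y_{i^\pm}=1$ and all other $y_k=0$. Then $-\tau=\sum_i(\omega_{i^+}+\omega_{i^-})\ge0$.

*Upper bound.* Let Assumptions 1 and 3 hold, and put $D_k=\|\varepsilon_k\|^2$ and $u_k=D_k\omega_k\ge0$. The projection of $\varepsilon_k$ on $V$ is $D_kp_k$ for a donor, and zero for $k=1$. Projecting (8) gives $\omega=w+Pu$. The remainders $e_k=\varepsilon_k-D_kp_k$ satisfy

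$$\langle e_j,e_k\rangle=D_k\delta_{jk}-D_jD_kP_{jk}.\tag{9}$$

For $k=i^\pm$ we have $P_{kk}=1$, so $D_k\le1$ and $\omega_k\ge u_k$. On the other hand, $\omega=w+Pu$ gives

$$(\omega_{i^+}-u_{i^+})+(\omega_{i^-}-u_{i^-})=-2u_{i^0}\le0.$$

Therefore $u_{i^0}=0$ and $\omega_{i^\pm}=u_{i^\pm}$ for all $i$.

Any $k=i^\pm$ with $\omega_k>0$ now has $D_k=1$, and so $e_k=0$. By (9), two distinct such donors have $P_{jk}=0$, so their vertices are not adjacent. Finally, $0\le\omega_{i^0}=1/N-\omega_{i^+}-\omega_{i^-}$. Hence $-\tau\le\iota/N$.

*Attainment.* Let $I$ be an independent set. For $k=i^\pm$ with $i\in I$, set $\varepsilon_k=p_k$ and $u_k=1/(2N)$. Set all other shocks and entries of $u$ to zero. The nonzero shocks are orthonormal, so $\langle\varepsilon_k,\mu_j-\mu_l\rangle=0$ for all donors $j,l$.

The vector $\omega=w+Pu$ equals $1/(2N)$ at $i^\pm$ for $i\in I$, equals $1/N$ at $i^0$ for $i\notin I$, and is zero elsewhere. Moreover, $\sum\omega_k\mu_k=\sum(\omega-Pu)_kx_k=x_1=\mu_1$. So both assumptions hold, with $-\tau=|I|/N$. Taking $I$ empty and then of maximum size shows that the diameter is $\iota/N$. ∎

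**Proof of Theorem 4.1.** For every unit $k$, write

$$M_k=M_{S\setminus k},\qquad\ell_k=M_k^{1/2}(\mu_k-\bar x_{S\setminus k}),\qquad N_k=\eta_k-\varphi_k'\varepsilon_k.$$

Let $u_k=M_k^{1/2}\ell_k/\|\ell_k\|$, with $u_k=0$ if $\ell_k=0$, so that $\|u_k\|\le1$. Let $\mathcal F_k$ be generated by the $\xi_j$ of all donors $j\ne k$. Then $M_k,\ell_k,u_k,\varphi_k$ are $\mathcal F_k$-measurable, and $\xi_k$ is independent of $\mathcal F_k$.

*Step 1: an exact decomposition.* Let $t_k=w_k^S(\mu_k)$ for $k\in S$, and $t_k=0$ otherwise. For each donor, Lemma B.1 gives $f_S(\mu_k)=f_{S\setminus k}(\mu_k)+t_kg_k$. Also $g_k=a_k-f_{S\setminus k}(\mu_k)+N_k$. By Assumption 1,

$$g_1-\tau=N_1+\sum_{k\ge2}\omega_k\{a_k-f_S(\mu_k)\}=N_1+\sum_{k\ge2}\omega_k\{(1-t_k)g_k-N_k\}.$$

For $k\in S$, put $e=M_k^{1/2}\varepsilon_k$, $r=\ell_k+e$ and $\zeta'=\zeta/(|S|-1)$. Lemma B.1 gives $Q_k=\|r\|^2+\zeta'$ and

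$$t_k=\frac{\langle\ell_k,r\rangle+\zeta'}{Q_k+\zeta},\qquad1-t_k=\frac{\langle e,r\rangle+\zeta}{Q_k+\zeta}.$$

By Lemma B.2, both are at least $-|u_k'\varepsilon_k|/\sqrt{Q_k+\zeta}$. We may therefore write

$$(1-t_k)g_k=\rho_kg_k+\beta_k\,u_k'\varepsilon_k,\qquad\rho_k\in[0,1],\quad|\beta_k|\le\frac{|g_k|}{\sqrt{Q_k+\zeta}}.$$

For donors outside $S$, take $\rho_k=1$ and $\beta_k=0$. Then

$$g_1-\tau=\sum_{k\ge2}\omega_k\{\rho_kg_k+v_1'z_1+v_k'z_k\},\tag{10}$$

where $v_1=(-\varphi_1,\sqrt h)$ and $v_k=(\varphi_k+\beta_ku_k,-\sqrt h)$. All these vectors have norm at most $L$; for $k\notin S$ this uses the last claim of Lemma B.1. Although $v_k$ depends on $z_k$, it lies in the $\mathcal F_k$-measurable space $E_k$ spanned by $(\varphi_k,-\sqrt h)$ and $(u_k,0)$.

*Step 2: removing the unknown variances.* For a donor $k$, let $\nu_k=\lfloor\operatorname{tr}M_k\rfloor-3$. The matrix $C_S-C_{S\setminus k}$ is positive semidefinite of rank at most one. The same is then true of $M_k-M_1$, whose norm is at most one. Hence

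$$\nu\le\nu_k\le\operatorname{tr}M_1-2.$$

On $\{\nu_k\ge1\}$, apply Lemma B.3 twice, both times with trace $\nu_k$.

- For unit $k$, conditionally on $\mathcal F_k$, use $(E_k,M_k,\ell_k)$ and $d=2$. This gives $(\Pi_k,H_k)$.
- For unit 1, conditionally on $\mathcal F_1$, use $(\operatorname{span}v_1,M_1,\ell_1)$ and $d=1$. This gives $(\Pi_{1k},H_{1k})$.

Put $s_k^2=\sigma_1^2+\sigma_k^2$ and $p_k=\sigma_1^2/s_k^2$, and define

$$W_k^2=\|\Pi_{1k}\xi_1\|^2+\|\Pi_k\xi_k\|^2,\qquad Z_k=p_k\,\xi_1'H_{1k}\xi_1+(1-p_k)\,\xi_k'H_k\xi_k.$$

Lemmas B.1 and B.3 and the Cauchy–Schwarz inequality give

$$|v_1'z_1+v_k'z_k|\le\kappa Ls_kW_k,\qquad Q_1+Q_k\ge s_k^2Z_k.$$

If $\tau\notin\mathcal{CS}$, then $\nu\ge1$, and (10) forces $\sum\omega_k|v_1'z_1+v_k'z_k|>\sum\omega_kR_k$. With the nonrandom probabilities $\pi_k\propto\omega_ks_k$, it follows that

$$\sum_{k\ge2}\pi_k\Big(W_k-c\sqrt{Z_k/\nu}\Big)>0.\tag{11}$$

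*Step 3: part (i).* By (6), $q(\nu)=c_\alpha(\nu)/\sqrt\nu$ is nonincreasing in $\nu$. So (11) implies $\sum\pi_kU_k>1/2$, where

$$U_k=\big(W_k+\tfrac12-q(\nu_k)\sqrt{Z_k}\big)^+\,\mathbf 1\{\nu_k\ge1\}.$$

By Markov's inequality it suffices to show $\mathbb EU_k\le\alpha/2$.

Suppose $0\preceq H\preceq I$ has integer trace $m$. Its vector of eigenvalues is a convex combination of 0–1 vectors with $m$ ones. Jensen's inequality therefore gives

$$\mathbb E\psi(\xi'H\xi)\le\mathbb E\psi(\chi_m^2)\tag{12}$$

for standard Gaussian $\xi$ and convex $\psi$.

For fixed $w$ and $q$, the function $\psi(z)=(w+\frac12-q\sqrt z)^+$ is convex. It is thus enough to bound $\mathbb EU_k$ with $Z_k$ replaced by either of its two quadratic forms.

- Given $\mathcal F_1$, the form $\xi_1'H_{1k}\xi_1$ is independent of $W_k$, because $H_{1k}\Pi_{1k}=0$.
- Given $\mathcal F_k$, the form $\xi_k'H_k\xi_k$ is independent of $W_k$. This is because $H_k\Pi_k=0$, and because $\|\Pi_{1k}\xi_1\|^2$ is $\chi_1^2$ conditionally on $\mathcal F_1$.

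In either case, (12) lets us replace the form by a $\chi^2_{\nu_k}$ variable that is independent of $W_k$ given $\mathcal F_k$. Given $\mathcal F_k$, the integer $\nu_k$ is fixed and $W_k\sim\chi_3$. Equation (6) now gives $\mathbb EU_k\le\alpha/2$.

*Step 4: part (ii).* Use $\nu\le\nu_k$ and $\sqrt z\ge1-|1-z|$. On $\{\nu\ge\nu_0\}$, (11) implies

$$\sum_{k\ge2}\pi_k\big(W_k+c\,|1-Z_k/\nu_k|\big)\mathbf 1\{\nu_k\ge\nu_0\}>c.\tag{13}$$

Conditionally, $W_k^2$ has mean $3$. Each quadratic form has conditional mean $\nu_k$ and conditional variance

$$\sum_iH_{ii}^2(\mathbb E\xi_i^4-1)+2\sum_{i\ne j}H_{ij}^2\le(m_4-1)\operatorname{tr}H^2\le(m_4-1)\nu_k.$$

By Minkowski's inequality, the left side of (13) has $L^2$ norm at most $\sqrt3+c\sqrt{(m_4-1)/\nu_0}$. Markov's inequality for its square finishes the proof. ∎

**Proof of Theorem 4.2.** Let $C$ denote constants that depend only on $(\alpha,\delta)$, and put $s^2=h+\|\varphi_*\|^2$. Let $E$ be the matrix with columns $\varepsilon_2,\dots,\varepsilon_K$. By (b), each donor satisfies $y_j=a_0+\varphi_*'x_j+u_j$, where now $u_j=\eta_j-\varphi_*'\varepsilon_j$. With probability at least $1-\delta$, for all $k$,

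$$\|E\|^2\le C\zeta,\quad\|u\|^2\le C\zeta s^2,\quad\|\varepsilon_k\|^2\le C\sigma^2n,\quad|N_k|\le C\sigma\sqrt{(h+\|\varphi_k\|^2)\log K}.$$

The first bound holds because an $n\times J$ standard Gaussian matrix has expected operator norm at most $\sqrt n+\sqrt J$ (Davidson and Szarek, 2001). The second is Markov's inequality. The last two are union bounds, using $\log K\le n$ and the conditional normality of $N_k$. Work on this event.

*Time weights.* Let $\tilde X$ hold the centered paths in $S\setminus k$. By Lemma B.1,

$$\varphi_k=(I-M_k)\varphi_*+(\tilde X\tilde X'+\zeta I)^{-1}\tilde Xu_{S\setminus k}.$$

Hence $\|\varphi_k\|\le\|\varphi_*\|+\|u\|/(2\sqrt\zeta)\le Cs$.

*Fit.* By (c), and by Assumption 1 when $k=1$, each $\mu_k$ is an affine combination of the latent paths in $S\setminus k$ with weights of squared norm at most $\theta/J$. Inserting these weights in (3) gives

$$Q_{S\setminus k}(\mu_k)\le(\|E\|^2+\zeta)\theta/J\le C\sigma^2B.$$

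Thus $Q_k\le2Q_{S\setminus k}(\mu_k)+2\|\varepsilon_k\|^2\le C\sigma^2n$.

*Gaps.* For a donor $k$, let $w=w^{S\setminus k}(\mu_k)$. Both $\|\mu_k-\sum w_jx_j\|^2$ and $\zeta\|w\|^2$ are at most $C\sigma^2B$. Since

$$g_k=\varphi_*'\Big(\mu_k-\sum_jw_jx_j\Big)-\sum_jw_ju_j+N_k,$$

we get $|g_k|\le C\sigma s\sqrt B$. Because $\sigma^2B\le\zeta$, it follows that $L\le Cs$.

*Degrees of freedom.* By (a), there is a subspace of dimension at least $n/2$ on which $v'C_Sv\le\|E\|^2\|v\|^2\le C\zeta\|v\|^2$. So at least $n/2$ eigenvalues of $M_S$ are at least $1/(1+C)$. Hence $\nu\ge n/C\ge1$ for large $n$.

The sequence $c_\alpha(\nu)$ converges, so it is bounded. Therefore $R_k\le C\sigma s$, and the bound on the length follows. ∎

**Proof of Proposition 4.1.** The paths are almost surely affinely independent. Fix $k$ and condition on the other units. Let $V_k$ be the span of their differences, and let $M$ be the projection on $V_k^\perp$, so that $\operatorname{tr}M=n-K+2$. With $\ell=M(\mu_k-x_j)$ for any $j\ne k$, we have $r_k=\ell+M\varepsilon_k$. The projection of $\varepsilon_k$ on $V(\{1,\dots,K\})$ is

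$$(I-M)\varepsilon_k+\frac{\langle M\varepsilon_k,r_k\rangle}{\|r_k\|^2}\,r_k.$$

Apply Lemma B.2 with $e=M\varepsilon_k$. The coefficient on $r_k$ is then within $|G|/\|r_k\|$ of some $\rho_k\in[0,1]$. So the projection is $\rho_kr_k+b_k$, where $\|b_k\|^2\le\|(I-M)\varepsilon_k\|^2+G^2$.

It follows that $\|(b_k,\eta_k/\sqrt h)\|$ is at most the norm of the projection of $z_k$ on $(V_k+\operatorname{span}\ell)\times\mathbb R$. This space has dimension at most $K$. By Lemma B.3 with $d=K$ and trace $\nu'$, that norm exceeds $\delta_n\|r_k\|$ with probability at most $\alpha/K$.

Suppose none of these $K$ events occurs. Projecting (8), using $y_1-\tau-\sum\omega_ky_k=\eta_1-\sum\omega_k\eta_k$, and applying the triangle inequality gives (7) at $t=\tau$. This proves coverage.

For the second claim, $\delta_n^2=O(1/n)$ and $\|r_k\|^2=O(n)$, so the right side of (7) is bounded. Hence the first term on the left, divided by $n$, tends to zero, and $y_1-t-\sum\omega_ky_k\to0$. By affine independence, the regression weights defining $r_k$ converge to their population values. Passing to a subsequence along which $(\omega,\rho)$ converges yields (2). ∎

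## Appendix B: Auxiliary Results

**Lemma B.1.** *Let $\zeta>0$, and let $\tilde X$ have columns $x_j-\bar x_S$, $j\in S$. Then*

$$w^S(b)=\frac{\mathbf 1}{|S|}+\tilde X'(C_S+\zeta I)^{-1}(b-\bar x_S),\qquad Q_S(b)=\|M_S^{1/2}(b-\bar x_S)\|^2+\frac\zeta{|S|}.$$

*For $k\in S$ and $|S|\ge2$, let $S'=S\setminus k$, $\zeta'=\zeta/|S'|$, $\ell=M_{S'}^{1/2}(b-\bar x_{S'})$ and $r=M_{S'}^{1/2}(x_k-\bar x_{S'})$. Then*

$$w_k^S(b)=\frac{\langle\ell,r\rangle+\zeta'}{Q_k+\zeta},\qquad f_S(b)=f_{S'}(b)+w_k^S(b)\,g_k,\qquad\|\varphi_1\|\le\|\varphi_k\|+\frac{|g_k|}{\sqrt{Q_k+\zeta}}.$$

*Proof.* Write $w=\mathbf 1/|S|+v$ with $\mathbf 1'v=0$. The objective becomes $\|b-\bar x_S-\tilde Xv\|^2+\zeta\|v\|^2+\zeta/|S|$. The unconstrained ridge solution is orthogonal to $\mathbf 1$ because $\tilde X\mathbf 1=0$. This gives the first display.

Now hold $w_k=t$ fixed. The same calculation shows that the best weights on $S'$ are $w^{S'}(b)-t\,w^{S'}(x_k)$, with objective value

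$$\|\ell-tr\|^2+\zeta'(1-t)^2+\zeta t^2.$$

Minimizing over $t$ gives the formulas for $w_k^S$ and $f_S$. Differentiating in $b$ gives $\varphi_1=\varphi_k+g_kM_{S'}^{1/2}r/(Q_k+\zeta)$. The last claim follows from $M_{S'}\preceq I$ and $\|r\|^2\le Q_k$. ∎

**Lemma B.2.** *Let $r=\ell+e$ and $G=\langle e,\ell\rangle/\|\ell\|$, with $G=0$ if $\ell=0$. Then $\langle\ell,r\rangle$ and $\langle e,r\rangle$ are both at least $-|G|\,\|r\|$.*

*Proof.* Put $d=\|\ell\|$, so that $|d+G|\le\|r\|$. First, $\langle e,r\rangle=dG+\|e\|^2\ge G(d+G)\ge-|G|\|r\|$. Second, $\langle\ell,r\rangle=d(d+G)$. This is negative only if $d<|G|$, in which case it is at least $-|G|\|r\|$. ∎

**Lemma B.3.** *Let $z=(\varepsilon',\eta/\sqrt h)'=A\xi$ with $\sigma^2I\preceq AA'\preceq\kappa^2\sigma^2I$. Fix a subspace $E\subset\mathbb R^{n+1}$ of dimension at most $d$, a vector $\ell\in\mathbb R^n$, a matrix $0\preceq M\preceq I$, and an integer $1\le m\le\operatorname{tr}M-d-1$. There are an orthogonal projection $\Pi$ of rank $d$ and a matrix $0\preceq H\preceq I$, with $\operatorname{tr}H=m$ and $H\Pi=0$, such that for every $\xi$ and every $v\in E$,*

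$$|v'z|\le\kappa\sigma\|v\|\,\|\Pi\xi\|,\qquad\|\ell+M^{1/2}\varepsilon\|^2\ge\sigma^2\xi'H\xi.$$

*Proof.* Let $\Pi$ project on a $d$-dimensional space containing $A'E$. Then $v'z=(A'v)'\Pi\xi$, which gives the first bound.

Write $M^{1/2}\varepsilon=N\xi$, so that $NN'\succeq\sigma^2M$. Let $P$ project on the orthogonal complement of the span of $\ell$ and the range of $N\Pi$. That span has dimension at most $d+1$. Then $\|\ell+N\xi\|^2\ge\xi'N'PN\xi$ and $N'PN\Pi=0$.

The nonzero eigenvalues of $N'PN$ are those of $PNN'P$, and $PNN'P\succeq\sigma^2PMP$. The eigenvalues of $PMP$ lie in $[0,1]$ and sum to at least $\operatorname{tr}M-d-1\ge m$. So the eigenvalues of $N'PN/\sigma^2$ can be lowered to values in $[0,1]$ that sum to $m$. Doing this with the eigenvectors unchanged gives $H$. ∎
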